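# A second-moment proof of the Bahadur representation for quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of Dudek and Kuczmaszewska on strong consistency and the Bahadur representation of eight quantile estimators. The observations are identically distributed, with a density that is positive at the quantile and has a bounded derivative near it. For every $\delta>0$, the Bahadur remainder is almost surely $o(n^{-1/2+\delta})$ under negative association and $o(n^{-3/4+\delta})$ under $\varphi$-, $\rho^*$- or $\rho$-mixing. The proof uses only variances and binary expansions. It needs no Rosenthal-type or exponential inequality, and no condition on the rate of mixing.

**Keywords** Quantile estimator · Bahadur representation · Mixing · Negative association · Dyadic decomposition

## 1 Introduction

Consider random variables $\{X_n,n\ge1\}$ with a common law $\mu$ and distribution function $F$. Stationarity is not assumed. Fix $0<p<1$ and put
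$$Q_p=\inf\{x:F(x)\ge p\},\qquad F_n(x)=\frac1n\sum_{i=1}^n I[X_i\le x].$$
We work under the following condition.

**(F)** In a neighborhood of $Q_p$, $F$ has a density $f$ with a bounded derivative, and $f(Q_p)>0$.

Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics, and define $X_{(t)}$ at non-integer $t$ by linear interpolation. Dudek and Kuczmaszewska (2024) study eight estimators of $Q_p$, taken from Dielman et al. (1994):

- the weighted averages $E_1=X_{(np+1/2)}$, $E_2=X_{(np)}$ and $E_7=X_{((n+1)p)}$;
- the order statistics $E_3=X_{(\lfloor np\rfloor)}$ and $E_4=X_{(\lfloor np\rfloor+1)}$;
- $E_5$, $E_6$ and $E_8$, which equal $E_3$, $E_4$ or their mean, according to the fractional part of $np$.

We treat them together. Throughout, $T_n$ is any estimator such that, for large $n$,
$$X_{(\lfloor np\rfloor)}\le T_n\le X_{(\lfloor np\rfloor+2)}.\tag{1}$$
Each of $E_1,\dots,E_8$ satisfies (1). The Bahadur remainder $R_n$ is defined by
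$$T_n=Q_p-\frac{F_n(Q_p)-p}{f(Q_p)}+R_n.$$

For the sample quantile of independent observations, Bahadur (1966) proved that $R_n=O(n^{-3/4}\log n)$ a.s. Ghosh (1971) found a short proof of the weaker statement $R_n=o_P(n^{-1/2})$. Almost sure results for $\varphi$-mixing sequences are due to Sen (1972), Yang et al. (2019) and Wu et al. (2021), among others. In particular, Yang et al. use an exponential inequality to obtain Bahadur's rate when $\varphi(n)=O(n^{-3})$ and there are no ties. Li et al. (2011) obtained $O(n^{-1/2}(\log n)^{1/2})$ under negative orthant dependence, and Dudek and Kuczmaszewska (2022) considered $\rho^*$-mixing samples.

The dependence conditions used here are as follows. We write $\mathcal F_k^m=\sigma(X_i,k\le i\le m)$, and $\rho(\mathcal A,\mathcal B)$ for the supremum of $|\mathrm{Corr}(U,V)|$ over $U\in L^2(\mathcal A)$ and $V\in L^2(\mathcal B)$.

**Definition 1** (Joag-Dev and Proschan (1983)) The sequence is *negatively associated* (NA) if coordinatewise nondecreasing functions of two disjoint finite subfamilies have nonpositive covariance whenever it exists.

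**Definition 2** (Kolmogorov and Rozanov (1960); Bradley (1992)) The sequence is *$\rho$-mixing* if $\rho(n)\to0$, and *$\rho^*$-mixing* if $\rho^*(n)\to0$, where
$$\rho(n)=\sup_{k\ge1}\rho(\mathcal F_1^k,\mathcal F_{k+n}^\infty),\qquad \rho^*(n)=\sup_{\mathrm{dist}(S,T)\ge n}\rho\big(\sigma(X_i,i\in S),\sigma(X_i,i\in T)\big).$$

**Definition 3** (see Ibragimov (1962)) The sequence is *$\varphi$-mixing* if
$$\varphi(n)=\sup\{|P(B\mid A)-P(B)|:k\ge1,\ A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+n}^\infty\}\to0.$$

**Remark 1** Both $\rho^*$-mixing and $\varphi$-mixing imply $\rho$-mixing. Indeed, $\rho(n)\le\rho^*(n)$ by definition, and $\rho(n)\le2\sqrt{\varphi(n)}$ is a classical inequality (Ibragimov (1962)), whose proof we recall. It suffices to consider centered simple variables $U=\sum u_iI[A_i]$ and $V=\sum v_jI[B_j]$, where $(A_i)$ and $(B_j)$ are partitions in $\mathcal F_1^k$ and $\mathcal F_{k+n}^\infty$. The numbers $c_{ij}=|P(A_i\cap B_j)-P(A_i)P(B_j)|$ satisfy $\sum_jc_{ij}\le2\varphi(n)P(A_i)$ and $\sum_ic_{ij}\le2P(B_j)$. By the Cauchy–Schwarz inequality,
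$$\mathrm{Cov}(U,V)^2\le\sum_{i,j}u_i^2c_{ij}\sum_{i,j}v_j^2c_{ij}\le4\varphi(n)\,EU^2\,EV^2.$$

The result to be reproved combines Theorems 2, 5 and 6 of Dudek and Kuczmaszewska (2024). They state it for $E_1$ and extend it to the other estimators in remarks.

**Theorem 1** (Dudek and Kuczmaszewska (2024)) *Assume* (F) *and let $0<\delta<1/2$. Let the sequence be NA, or $\rho^*$-mixing, or $\varphi$-mixing with $\sum\varphi(2^n)<\infty$, or $\rho$-mixing with $\sum\rho^{2/q}(2^n)<\infty$ for $q>1/\delta$. Then, for $T_n=E_1$, almost surely:*

1. *$T_n-Q_p=o(n^{-1/2+\delta})$;*
2. *$R_n=O(n^{-1/2+\delta})$ in the NA and $\rho^*$-mixing cases;*
3. *$R_n=O(n^{-3/4+\delta})$ in the $\varphi$- and $\rho$-mixing cases, if $\delta<1/4$.*

Their proof sums tail probabilities over all sample sizes and all points of a grid. This requires moments of order greater than $1/\delta$. Each dependence structure therefore needs its own Rosenthal-type inequality, such as those of Shao (1995) and Peligrad and Gut (1999), and these are substantial theorems.

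Our aim is to show that second moments suffice. We sum over dyadic blocks of indices and dyadic intervals of values. The blocks and intervals of a given size do not overlap, so their variances have a small total. Section 2 turns this observation into a strong law, and Section 3 applies it once to half-lines and once to intervals. The resulting Theorems 2 and 3 contain Theorem 1. They also remove its conditions on the mixing rates and extend its third assertion to $\rho^*$-mixing sequences.

The devices are classical. The dyadic decomposition is that of Rademacher (1922) and Menchoff (1923), and its use for strong laws follows Gál and Koksma (1950). Second-moment arguments of this kind give the metric discrepancy bounds of Erdős and Koksma (1949) and Cassels (1950). Bounding a variance by repeated halving is standard under $\rho$-mixing; see Ibragimov (1975). Among proofs of the Bahadur representation, the closest we know are those of Wendler (2011) and Douge (2022). Under other dependence conditions, they also take maxima jointly over the sample size and the argument of $F_n$, but with moments of order four or more.

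## 2 Second moment estimates

For a Borel set $A$ and a finite set $B\subset\mathbb N$, put
$$S_B(A)=\sum_{i\in B}\big(I[X_i\in A]-\mu(A)\big),\qquad S_n(A)=S_{\{1,\dots,n\}}(A).$$
In this section we assume one of two settings:

- the sequence is $\rho$-mixing and $\mathcal C$ is the class of all Borel sets;
- the sequence is NA and $\mathcal C$ is the class of half-lines $(-\infty,x]$.

**Lemma 1** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $A\in\mathcal C$, all integers $r\ge0$ and all $B$ with $|B|\le2^r$,*
$$ES_B(A)^2\le C\,2^{r(1+\varepsilon)}\mu(A).$$

**Proof** Each summand has variance at most $\mu(A)$. In the NA case the covariances are nonpositive, so $C=1$ works.

In the mixing case choose $d$ with $1+\rho(d)\le2^\varepsilon$. Suppose first that the elements of $B$ are at least $d$ apart. For $r\ge1$, split $B$ into a left and a right part, each with at most $2^{r-1}$ elements. The corresponding sums $U$ and $V$ satisfy
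$$E(U+V)^2\le(1+\rho(d))(EU^2+EV^2)\le2^{1+\varepsilon}\max\{EU^2,EV^2\}.$$
Induction on $r$ gives the claim with $C=1$. A general $B$ splits into $d$ such sets according to the residue modulo $d$, so $C=d^2$ works by the triangle inequality in $L^2$. □

**Lemma 2** *Let $A_1,A_2,\ldots\in\mathcal C$, and let the weights $w_j>0$ satisfy $\sum_jw_j\mu(A_j)<\infty$. For every $\varepsilon>0$ there is an almost surely finite random variable $K$ such that*
$$\frac{|S_n(A_j)|}{n}\le K\,w_j^{-1/2}\,n^{-1/2+\varepsilon}\qquad\text{for all } n,j\ge1.$$

**Proof** Consider the blocks $B(r,a)=\{(a-1)2^r+1,\dots,a2^r\}$ and put
$$W=\sum_{r\ge0}\sum_{a\ge1}\sum_{j\ge1}\frac{w_j\,S_{B(r,a)}(A_j)^2}{(a2^r)^{1+\varepsilon}}.$$
Lemma 1, applied with $\varepsilon/2$, gives
$$EW\le C\sum_{r\ge0}2^{-r\varepsilon/2}\sum_{a\ge1}a^{-1-\varepsilon}\sum_{j\ge1}w_j\mu(A_j)<\infty,$$
so $W<\infty$ a.s. The binary expansion of $n$ splits $\{1,\dots,n\}$ into at most $1+\log_2n$ blocks $B(r,a)$, each with $a2^r\le n$. Since no term of the series exceeds $W$,
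$$|S_n(A_j)|\le(1+\log_2n)\big(Wn^{1+\varepsilon}/w_j\big)^{1/2}.$$
It remains to note that $1+\log_2n=O(n^{\varepsilon/2})$. □

## 3 Strong consistency and the Bahadur remainder

Replacing $X_i$ by $c(X_i-Q_p)$, where $c>0$, multiplies both $T_n-Q_p$ and $R_n$ by $c$. In the proofs we may therefore assume that $Q_p=0$ and that the neighborhood in (F) contains $[-1,1]$. Then $f$ is bounded on $[-1,1]$ by a constant $L$, and
$$F(x)=p+f(0)x+O(x^2),\qquad|x|\le1.\tag{2}$$
We may also assume $\delta<1/2$, and we put $\varepsilon=\delta/3$. The estimator enters only through the following consequence of (1):
$$F_n(x)\le p+\frac1n\ \text{ for } x<T_n,\qquad F_n(x)\ge p-\frac1n\ \text{ for } x\ge T_n.\tag{3}$$
All estimates below hold almost surely, and the implied constants may be random.

**Theorem 2** *Let $\{X_n,n\ge1\}$ be identically distributed and NA, $\varphi$-, $\rho^*$- or $\rho$-mixing. Assume* (F) *and* (1). *Then, for every $\delta>0$,*
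$$T_n-Q_p=o(n^{-1/2+\delta})\quad\text{and}\quad R_n=o(n^{-1/2+\delta})\qquad a.s.$$

**Proof** By Remark 1, Lemma 2 is available. Apply it to $(-\infty,0]$ with weight $1$ and to the half-lines $(-\infty,\pm2^{-s}]$, $s\ge1$, with weights $s^{-2}$. For all $n$ and $s$,
$$|F_n(0)-p|\le Kn^{-1/2+\varepsilon},\qquad|F_n(\pm2^{-s})-F(\pm2^{-s})|\le Ks\,n^{-1/2+\varepsilon}.\tag{4}$$
Take $s=\lceil(1/2-2\varepsilon)\log_2n\rceil$ and $h_n=2^{-s}$. Both $s\,n^{-1/2+\varepsilon}$ and $1/n$ are $o(h_n)$. By (2) and (4),
$$F_n(\pm h_n)=p\pm f(0)h_n+o(h_n).$$
Hence $F_n(-h_n)<p-1/n$ and $F_n(h_n)>p+1/n$ for large $n$, and (3) gives
$$|T_n|\le h_n\le n^{-1/2+2\varepsilon}.\tag{5}$$
This proves the first assertion. The second follows from (5) and the first bound in (4). □

**Theorem 3** *Let $\{X_n,n\ge1\}$ be identically distributed and $\varphi$-, $\rho^*$- or $\rho$-mixing. Assume* (F) *and* (1). *Then, for every $\delta>0$,*
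$$T_n=Q_p-\frac{F_n(Q_p)-p}{f(Q_p)}+o(n^{-3/4+\delta})\qquad a.s.$$

**Proof** For integers $s\ge1$ and $1\le b\le2^s$, give each of the intervals
$$\big((b-1)2^{-s},\,b2^{-s}\big],\qquad\big(-b2^{-s},\,-(b-1)2^{-s}\big]$$
the weight $(s^3\,b2^{-s})^{-1}$. Each has $\mu$-measure at most $L2^{-s}$, so the weighted sum of their measures is at most
$$2L\sum_{s\ge1}\frac1{s^3}\sum_{b=1}^{2^s}\frac1b\le2L\sum_{s\ge1}\frac{1+s}{s^3}<\infty.$$
Thus Lemma 2 applies to this family.

Put $m=\lceil\log_2n\rceil$, and let $x\in(-1,1)$ be a multiple of $2^{-m}$. The binary expansion of $|x|$ splits $(0,x]$, or $(x,0]$ if $x<0$, into at most $m$ of these intervals, each with $s\le m$ and $b2^{-s}\le|x|$. Adding their bounds from Lemma 2, we obtain, simultaneously for all $n$ and all such $x$,
$$|F_n(x)-F_n(0)-F(x)+p|\le K\,m^{5/2}\,|x|^{1/2}\,n^{-1/2+\varepsilon}.\tag{6}$$

Let $x_-<T_n\le x_+$ be consecutive multiples of $2^{-m}$. Then $|x_\pm-T_n|\le1/n$, and $x_\pm=O(n^{-1/2+2\varepsilon})$ by (5). Therefore (6) and (2) give
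$$\begin{aligned}F_n(x_\pm)-p&=F_n(0)-p+f(0)T_n+O\big(m^{5/2}n^{-3/4+2\varepsilon}+n^{-1+4\varepsilon}\big)\\&=f(0)R_n+o(n^{-3/4+\delta}),\end{aligned}$$
where we used $\delta=3\varepsilon$ and $\varepsilon<1/4$. By (3), the left side is at most $1/n$ at $x_-$ and at least $-1/n$ at $x_+$. Hence $R_n=o(n^{-3/4+\delta})$. □

**Remark 2** Theorem 2 gives assertions 1 and 2 of Theorem 1, and Theorem 3 gives assertion 3, for all of $E_1,\dots,E_8$ at once. Ties among the observations, which mixing does not exclude, need no separate treatment. The inequalities (3) hold for every sample, and the usual relation $F_n(T_n)=p+O(1/n)$ is never used.
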